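# Two Stages Suffice for First-Order Efficiency When Coalitions Are Chosen Adaptively from a Random Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values and other probabilistic values are usually estimated from a sample of coalitions. Liu, Lee, Zhang and Tang showed that several standard estimators behave, to first order, like an augmented inverse-probability-weighted (AIPW) average. They proposed a two-stage estimator of this form and left sequentially adaptive designs open.

We show that, for bounded utilities, the two-stage form loses nothing at first order against any estimator that selects its $m$ coalitions from a pool of about $N$ independently drawn candidates. The competitor may be biased, nonlinear and fully adaptive. From a non-adaptive pilot, one can learn a sampling law and a surrogate whose variance, on every game, is at most the competitor's normalized local worst-case risk. The comparison holds up to an arbitrarily small tolerance and a term of order $d/m$, where $d$ is the number of targets. At a fixed tolerance and degree of localization, the pilot has size $m\cdot\mathrm{poly}(N/m)$. With a pilot of size polynomial in $N$, an explicit black-box algorithm achieves a purely multiplicative tolerance. Examples show that the localization, the $d/m$ term and a dependence on $N$ are all needed.

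## 1 Introduction

A probabilistic value attributes the utility of a group of $n$ players to its members by averaging their marginal contributions. It is a linear function of $2^n$ utilities, each of which may be expensive to evaluate. An estimator must therefore decide which coalitions to evaluate and how to combine the results.

Liu et al. [1] gave a common account of many such estimators. Weighted averages, self-normalized averages, regression adjustment [2] and weighted least squares all agree to first order with an AIPW average. That average is determined by a sampling law $q$ and a surrogate $h$. Their estimator, EASE, uses a pilot sample to choose $q$ and then applies AIPW with a fitted $h$.

This account leaves a basic question unanswered. The AIPW expansion is part of the definition of a regular estimator in [1], and it is verified family by family under independent sampling. It does not exclude a better estimator of a different kind. Recent methods choose each coalition from a candidate set in the light of all earlier evaluations [3, 4], and Liu et al. name such designs as an open direction. Can adaptive selection achieve a first-order gain that no learned pair $(q,h)$ can reproduce?

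Classical efficiency theory does not settle this question. Utilities are deterministic, so the oracle surrogate $h=u$ has variance zero. The real obstacle is that $u$ cannot be learned from far fewer than $2^n$ evaluations. A useful bound must therefore depend on what can be learned at the given budget.

We answer the question for estimators that choose their coalitions from a random pool. Let $V(q,h;u)$ be the second moment of one AIPW correction term. Let $R_K(u)$ be $m$ times the mean squared error (MSE) of a competing estimator, maximized over games near $u$ (Definition 2). For utilities in $[0,1]$, we obtain from a non-adaptive pilot a pair $(\hat q,\hat h)$ such that

$$
\mathbb E\,V(\hat q,\hat h;u)\le(1+\varepsilon)R_K(u)+\text{remainder}\qquad\text{for every game }u .
$$

The result has two versions. In both, $\varepsilon$ and $K$ are fixed and the remainder is measured on the scale of the worst-case variance.

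- In Theorem 1, the remainder is $\varepsilon+O(d/m)$ and the pilot has size $m\cdot\mathrm{poly}(N/m)$. The pilot is thus linear in $m$ whenever the pool is.
- In Theorem 2, the remainder is $O(d/m)$ and the pilot has size $O(N^3\log(2m))$. The pair is computed by running the competitor as a black box.

The two-stage estimator thus matches the competitor's error per evaluation at a larger budget. We do not claim that it wins at the same budget. The learned pair also need not lie in the size-based and linear classes implemented in EASE. Theorem 1 further yields an efficiency bound under any finitely supported prior on games, and a metric-entropy characterization of the budget needed for oracle efficiency.

**Earlier work.** Godambe and Joshi [5] bound the variance of unbiased survey estimators when the population values are independent under a prior. Armstrong [6] shows that designs based on all covariates and past outcomes cannot improve asymptotically on Neyman allocation in a fixed model; see also Li and Simchi-Levi [7]. These are the closest results on adaptive design. Their bounds involve outcome noise and do not measure the difficulty of learning a deterministic function.

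On the learning side, Klaassen [8] showed that locally asymptotically linear estimation requires consistent estimation of the influence function. Robins and Ritov [9] showed that efficiency cannot be attained uniformly without structure. Mou, Wainwright and Bartlett [10] prove finite-sample local minimax bounds that reflect the complexity of the outcome class. Their bounds concern independent data and hold up to constant factors. Spiess [11] represents exactly unbiased treatment-effect estimators as sample-splitting adjustments. Our comparison holds for each estimator and each game, allows adaptive selection, and has leading constant one.

## 2 Problem Setup

Any $d$ linear summaries of a probabilistic value can be written as

$$
\tau(u)=\sum_{S\in\mathcal X}\rho(S)u(S)\in\mathbb R^d,
$$

where $\rho$ is known and $\mathcal X$ is the set of coalitions with $\rho(S)\ne0$ [1, Section 2]. Games range over $\mathcal U=[0,1]^{\mathcal X}$. Our theorems use only that $\mathcal X$ is finite.

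Write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, and set

$$
W=\sum_S|\rho(S)|,\qquad q_0(S)=\frac{|\rho(S)|}{W},\qquad e_S=\frac{\rho(S)}{|\rho(S)|}.
$$

For functions on $\mathcal X$, let $\langle f,g\rangle=\sum_Sq_0(S)f(S)g(S)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle|f|,1\rangle$. For the Shapley vector, $d=n$ and $W\sim\pi\sqrt n$. The variance of a random vector means the trace of its covariance.

### 2.1 Pool estimators

A *pool of rate $N$* is a random set $\mathcal P\subseteq\mathcal X$ that contains each $S$ independently with probability $p_S=\min\{1,Nq_0(S)\}$. Its expected size is at most $N$.

**Definition 1 (Pool estimator).** Let $N\ge m\ge1$ and $\Lambda=N/m$. An *$(m,N)$-pool estimator* sees a pool of rate $N$ and an independent random seed. It evaluates the game on at most $m$ distinct members of the pool, one at a time, and returns a vector in $\mathbb R^d$. Each choice may depend on the whole pool, the seed and all earlier values.

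The definition allows stratified, balanced and greedy selection. For example, it allows the information-gain rule of [3] when the initial design and the candidates are taken from the pool. It also contains the usual sampling schemes, up to a negligible error.

**Proposition 1 (Sequential and candidate-set designs).** *Suppose that an estimator either*

1. *draws $S_1,\dots,S_m$ from history-dependent laws $q_t\le\Lambda_0q_0$, or*
2. *adaptively selects at most $m$ of $N_0\ge m$ independent draws from $q_0$.*

*Then there is an $(m,N)$-pool estimator, with $N=2\Lambda_0m$ or $N=2N_0$ respectively, whose MSE on every game is larger by at most $W^2(2/e)^m$.*

For the Shapley vector, every law that is uniform within coalition sizes satisfies the first condition with $\Lambda_0=O(n)$.

### 2.2 Local risk

A constant estimator is exact on many games that cannot be learned. As in the Hájek–Le Cam theory, a competitor must therefore be judged on nearby games as well.

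**Definition 2 (Normalized local risk).** For $K\ge1$, let

$$
R_K(u)=\sup_{v\in\mathcal U}\left\{m\,\mathrm{MSE}(v)-KW^2\|v-u\|^2\right\}.
$$

Larger values of $K$ make the criterion more local. If $m\,\mathrm{MSE}\le K_0W^2$ on $\mathcal U$, then $R_K(u)$ is at most the supremum of $m\,\mathrm{MSE}(v)$ over $\|v-u\|^2\le K_0/K$.

For stable linear estimators, $R_K$ is essentially the pointwise risk. Suppose that the estimator is linear in the game and that $m\,\mathrm{MSE}(x)\le K_0W^2\|x\|^2$ for all real-valued $x$, with $K_0\ge1$. For $\varepsilon\le1$, the triangle inequality gives $R_{2K_0/\varepsilon}(u)\le(1+\varepsilon)\,m\,\mathrm{MSE}(u)$.

### 2.3 Two-stage AIPW estimators

A *pilot rule* evaluates $u$ on a fixed number of independent pools. It returns a surrogate $\hat h\in\mathcal U$ and a strictly positive law $\hat q$. The second stage draws $S_1,\dots,S_M$ independently from $\hat q$ and reports

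$$
\tau(\hat h)+\frac1M\sum_{t=1}^M\frac{\rho(S_t)}{\hat q(S_t)}\{u(S_t)-\hat h(S_t)\}.
$$

This estimator is unbiased. Its MSE is at most $\mathbb E\,V(\hat q,\hat h;u)/M$, where

$$
V(q,h;u)=\sum_S\frac{|\rho(S)|^2\{u(S)-h(S)\}^2}{q(S)}.
$$

The first-order criterion of [1] is $V-|\tau(u-h)|^2$, so our upper bounds on $V$ apply to it too.

## 3 First-Order Completeness of Two-Stage Estimation

**Theorem 1 (Completeness with a pilot linear in $m$).** *There is a universal constant $C$ with the following property. Fix an $(m,N)$-pool estimator, $K\ge1$ and $\varepsilon\in(0,1]$. There is a pilot rule of expected size at most $Km(e\Lambda)^{C/\varepsilon^3}$ such that, for every $u\in\mathcal U$,*

$$
\mathbb E\,V(\hat q,\hat h;u)\le(1+\varepsilon)R_K(u)+W^2\left(\varepsilon+\frac{CK^2}{\varepsilon^{12}}\frac dm\right).\tag{1}
$$

*The law of the pilot depends only on $q_0,m,N,K$ and $\varepsilon$.*

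Take the second stage to be at least $1/\varepsilon$ times as large as the expected pilot. The product of the expected total budget and the MSE is then at most $1+\varepsilon$ times the right side of (1). So when $m\gg d$, the first-order gains from bias, nonlinear processing and $m$ rounds of selection are all available to an unbiased estimator with two rounds.

The main difficulty is that adaptive selection can exploit very weak dependence between utilities. Even when no single utility can be predicted, the evaluated coalitions might reveal the *sum* of the unevaluated ones. The proof shows that, after a long enough pilot, this cannot happen for any adaptively chosen subset of the pool.

### 3.1 An efficiency bound for dependent priors

**Corollary 1.** *Let $u$ have any finitely supported prior on $\mathcal U$. Let $s(S)$ be the posterior standard deviation of $u(S)$ after the pilot of Theorem 1. Every $(m,N)$-pool estimator satisfies*

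$$
(1+\varepsilon)\,\mathbb E\,R_K(u)\ge\mathbb E\Big(\sum_S|\rho(S)|\,s(S)\Big)^2-W^2\left(\varepsilon+\frac{CK^2}{\varepsilon^{12}}\frac dm\right).
$$

The leading term is the variance of Neyman allocation. The uncertainty left after the pilot takes the place of outcome noise. Unlike the bound of [5], this one allows arbitrary dependence between utilities and biased estimators.

### 3.2 The budget needed for oracle efficiency

For a nonempty working class $\mathcal H\subseteq\mathcal U$, consider the oracle inequality

$$
m\,\mathrm{MSE}(v)\le W^2\Big(K\inf_{h\in\mathcal H}\|v-h\|^2+\varepsilon\Big)\qquad\text{for all }v\in\mathcal U.\tag{2}
$$

Let $P(\mathcal H,\gamma)$ be the largest size of a subset of $\mathcal H$ whose pairwise $\|\cdot\|_1$-distances exceed $\gamma$.

**Corollary 2.** *Fix $K,\Lambda\ge1$ and $\varepsilon\in(0,1]$. There is a constant $C'$, depending only on these, such that the following hold for every $\mathcal H$.*

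*(a) If $m\ge C'd$ and an $(m,\Lambda m)$-pool estimator satisfies (2), then $\log P(\mathcal H,14\sqrt\varepsilon)\le C'm$.*

*(b) If $m\ge C'\{1+\log P(\mathcal H,\varepsilon/8)\}$, then a sample-splitting AIPW estimator using $m$ independent draws from $q_0$ satisfies (2).*

Above order $d$, the required budget is therefore the metric entropy of the class, up to constants and a change of scale. Adaptive selection from a pool of proportional size does not lower it.

## 4 Extracting the Sampling Law and the Surrogate

The rule in Theorem 1 comes from a minimax argument. We now construct a rule directly. The idea is to replace a few utilities by their current predictions, run the competitor, and use its response as a descent direction for $V$.

Rescale so that $W=1$, and set

$$
b=\frac{\varepsilon}{20},\qquad\delta=\frac{b^5}{12K}.\tag{3}
$$

A *state* consists of a surrogate $g\in\mathcal U$ and an unnormalized density $r\ge b$ with respect to $q_0$. Put

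$$
a=\frac{g-u}{r},\qquad\Phi=\Big\langle\frac{(g-u)^2}{r},1\Big\rangle .
$$

To perturb the game, draw $\theta\sim\mathcal N(0,bI_d)$ and let

$$
c_S=\cos(\theta\cdot e_S),\qquad w_S=\frac{\delta}{r(S)}+\frac\delta2a(S)\sin(\theta\cdot e_S).
$$

Given $\theta$, draw independent $\xi_S\sim\mathrm{Bernoulli}(w_S)$ and define

$$
v(S)=(1-\xi_S)u(S)+\xi_Sg(S),\qquad\varphi_S=\frac{1-\xi_S}{1-w_S}a(S)c_Se_S.\tag{4}
$$

Both quantities can be generated at any coalition whose utility is known.

**Algorithm 1.** Set $\alpha=b^2\delta/(48N^2)$. Coalitions with $Nq_0(S)\ge1$ belong to every pool. Start with $g=u$ on these, $g=0$ elsewhere, and $r\equiv1$. Repeat the following steps $J=\lceil2\alpha^{-1}\log(2m)\rceil$ times.

1. Draw $\theta$. Draw two independent pools $\mathcal P,\mathcal P'$ of rate $N$ and evaluate $u$ on them. Draw two independent seeds and, given $\theta$, two independent games $v,v'$ from (4).
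2. Run the competitor on $(\mathcal P',v')$ with the second seed. Call the output $F'$.
3. For any $S$, consider the run with the first seed, the pool $\mathcal P\cup\{S\}$, and the game $v$ with $v(S)$ replaced by $g(S)$. Let $F^S$ be its output, and let $\iota^S$ indicate that it evaluates $S$. Let $T^S$ be the sum of $\varphi_{S'}$ over the coalitions $S'$ it evaluates before $S$.
4. If $Nq_0(S)<1$, define
$$
D(S)=N\iota^Sc_S\,e_S\cdot\Big(F^S-F'+\frac{T^S}{m}\Big),\qquad\tilde r(S)=(1+b)\Lambda\iota^S.
$$
Otherwise set both to zero.
5. Replace $g$ by $g-\alpha D$ clipped to $[0,1]$. Replace $r$ by $(1-\alpha)r+\alpha(b+\tilde r)$.

Return $\hat h=g$ and $\hat q=q_0r/\langle r,1\rangle$.

Step 3 never needs $u(S)$. The functions $g$ and $r$ are stored implicitly and can be computed at any coalition without a new utility evaluation.

**Theorem 2 (Black-box completeness).** *For every $(m,N)$-pool estimator, $K\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 is a pilot rule of expected size at most $CK\varepsilon^{-7}N^3\log(2m)$. For every $u\in\mathcal U$ it satisfies*

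$$
\mathbb E\,V(\hat q,\hat h;u)\le(1+\varepsilon)R_K(u)+W^2\,\frac{CK^2}{\varepsilon^{12}}\frac dm .
$$

*Here $C$ is a universal constant.*

There is no additive $\varepsilon$. The theorem therefore also applies to competitors whose normalized risk tends to zero, down to order $W^2d/m$.

**Remark (Computation).** Given the stored rounds, computing $\hat h(S)$ and $r(S)$ takes $J$ runs of the competitor. Building the rounds takes $O(J^2N)$ runs in expectation. Since $b\le r\le3\Lambda$, one can sample from $\hat q$ by rejection from $q_0$. The quantities $\tau(\hat h)$ and $\langle r,1\rangle$ can be estimated without bias by further simulation, which uses no utility evaluations. We have not optimized the constants, and they are too large for practical use.

## 5 Discussion: Beyond Independent Pools

The following example marks the limits of the theorems. Call a game *even* if $u(S)=u(S^c)$ for all $S$.

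**Proposition 2.** *Consider the Banzhaf vector, for which $q_0$ is uniform and $d=n$.*

*(a) Every pilot rule of expected size at most $2^n/4$ has $\mathbb E\,V\ge W^2/16$ on some even game.*

*(b) For even $m\le2^n$, complement-pair sampling gives an $(m,2^n)$-pool estimator with $R_2=0$ on all even games.*

*(c) The zero estimator has $\mathrm{MSE}=0$ on all even games. It also has $R_K=0$ on them when $m\le Kn$.*

Parts (a) and (c) show that $R_K(u)$ cannot be replaced by $m\,\mathrm{MSE}(u)$, and that the $d/m$ term cannot be dropped. Parts (a) and (b) show that a pilot of order $N$ can be necessary. We do not know whether a pilot of order $N$ always suffices.

**Bundled sampling.** Complement pairs and permutation paths rarely occur in a pool of polynomial size, so the theorems give no useful comparison with them. Proposition 2 shows that such structure can reduce variance without any learning. For sign-symmetric targets, the theorems do apply with complement pairs as the units and the rescaled contrasts $u(S)-u(S^c)$ as the utilities. This covers competitors that use only those contrasts. Finding a complete class for overlapping bundles remains open.

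## Appendix: Proofs

Throughout, we rescale so that $W=1$ and use the parameters in (3). We assume that $R_K$ is finite, since otherwise there is nothing to prove.

### A.1 A perturbation lemma

Fix $u$ and a state $(g,r)$ such that $g(S)=u(S)$ whenever $q_0(S)\ge1/m$. Since $|a|\le1/r$,

$$
\frac{\delta}{2r(S)}\le w_S\le\frac{3\delta}{2r(S)}\le\frac{3\delta}{2b}\le\frac12.\tag{5}
$$

Run the competitor on the game $v$ of (4), with an independent pool and seed, and call its output $F$. Define

$$
f=\mathbb E[F\mid\theta],\qquad\bar\tau=\mathbb E[\tau(v)\mid\theta],\qquad\Delta_S=\mathbb E[F\mid\theta,\xi_S=1]-\mathbb E[F\mid\theta,\xi_S=0].
$$

Also set

$$
G=\mathbb E\sum_Sa(S)c_S\,e_S\cdot\Delta_S,\qquad\sigma^2=(1+b)R_K(u)+b\Phi,\qquad\beta=\frac{4d}{b^2\delta^2m}.
$$

The next lemma says that an accurate estimator must respond to the perturbation, even if it is biased. The integration by parts is the one behind the van Trees inequality [12].

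**Lemma 1.** *We have $m\,\mathbb E[|F-\bar\tau|^2\mid\theta]\le\sigma^2$ and $2G\ge(2-b)\Phi-b\sigma^2-\beta$.*

*Proof.* By (5), $\mathbb E[\|v-u\|^2\mid\theta]\le\frac32\delta\Phi$. Definition 2 then gives

$$
m\,\mathbb E[|F-\tau(v)|^2\mid\theta]\le R_K(u)+\tfrac32K\delta\Phi .
$$

Since $q_0<1/m$ wherever $g\ne u$,

$$
m\operatorname{Var}(\tau(v)\mid\theta)\le m\sum_Sq_0(S)^2w_S\{g(S)-u(S)\}^2\le\tfrac32\delta\Phi .
$$

Minkowski's inequality yields

$$
m\,\mathbb E[|F-\bar\tau|^2\mid\theta]\le\Big(\sqrt{R_K(u)}+\sqrt{6K\delta\Phi}\Big)^2\le(1+b)R_K(u)+\frac{12K\delta}{b}\Phi\le\sigma^2 .
$$

Both $f$ and $\bar\tau$ are multilinear in $(w_S)$. Their partial derivatives are $\Delta_S$ and $q_0(S)\{g(S)-u(S)\}e_S$. Moreover, $\nabla_\theta w_S=\frac\delta2a(S)c_Se_S$ and $\mathbb E\,c_S=e^{-b/2}$. Gaussian integration by parts gives

$$
\frac\delta2\big(G-e^{-b/2}\Phi\big)=\mathbb E\operatorname{div}_\theta(f-\bar\tau)=\frac1b\,\mathbb E[\theta\cdot(f-\bar\tau)]\ge-\sigma\sqrt{\frac d{bm}} .
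$$

The second claim follows from $e^{-b/2}\ge1-b/2$ and $2xy\le bx^2+y^2/b$. ∎

### A.2 A lemma on adaptive selection

The next lemma shows that weakly correlated terms cannot cancel substantially over a pool. This remains true when the terms depend on a subset selected from that pool.

**Lemma 2.** *Let $\mathcal P$ be a pool of rate $N$, and let $Q\subseteq\mathcal P$ be any random set with $|Q|\le m$. Let $L\ge N$ and $\kappa,\lambda>0$. For each fixed set $A$ with $|A|\le m$, let $y^A_S$ be Euclidean vectors and $\ell^A_S$ numbers such that:*

- *$|y^A_S|^2\le\kappa$ and $0\le\ell^A_S\le\kappa$;*
- *both vanish if $S\in A$ or $Lq_0(S)\ge1$;*
- *$|\sum_Sq_0(S)t(S)y^A_S|^2\le2\kappa\|t\|^2/L$ for all $t:\mathcal X\to\mathbb R$.*

*Then*

$$
\mathbb E\Big[\sum_{S\in\mathcal P}\big(|y^Q_S|^2+\ell^Q_S\big)-\Big|\sum_{S\in\mathcal P}y^Q_S\Big|^2\Big]\le\frac{2m\log(e\Lambda)+2e^{3\lambda\kappa}N^2/L}{\lambda}+e^{\lambda\kappa}\,\mathbb E\sum_Sp_S\ell^Q_S .
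$$

*Proof.* **Step 1: Bound the cost of selection.** Suppose that $H(A,\mathcal P)$ depends on $\mathcal P$ only through $\mathcal P\setminus A$, and that $\mathbb E\,e^{H(A,\mathcal P)}\le1$ for each fixed $A$. Then

$$
\mathbb E\,e^{H(Q,\mathcal P)}\le\sum_{|A|\le m}\mathbb E\big[1\{A\subseteq\mathcal P\}e^{H(A,\mathcal P)}\big]\le\sum_{|A|\le m}\prod_{S\in A}p_S\le\sum_{i\le m}\frac{N^i}{i!}\le(e\Lambda)^m .
$$

By Jensen's inequality,

$$
\mathbb E\,H(Q,\mathcal P)\le m\log(e\Lambda).\tag{6}
$$

**Step 2: Bound the quadratic part.** Fix $A$ and drop the superscript. Let $\omega$ be a standard Gaussian vector, and put

$$
\zeta_S=\exp\big(\mathrm i\sqrt{2\lambda}\,\omega\cdot y_S+\lambda|y_S|^2\big).
$$

The Gaussian characteristic function and the inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ give

$$
\mathbb E\exp\Big(\lambda\sum_{\mathcal P}|y_S|^2-\lambda\Big|\sum_{\mathcal P}y_S\Big|^2\Big)=\mathbb E_\omega\prod_S\{1+p_S(\zeta_S-1)\}\le e^{2e^{2\lambda\kappa}N^2/L}\,\mathbb E_\omega e^{\Gamma(\omega)},
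$$

where $\Gamma=\sum_Sp_S(\operatorname{Re}\zeta_S-1)$. Here we used $|\zeta_S-1|\le2e^{\lambda\kappa}$, and $p_S=Nq_0(S)\le N/L$ whenever $y_S\neq0$.

The function $\Gamma$ has mean zero. Its gradient has the form $\sqrt{2\lambda}\,N\sum_Sq_0(S)t(S)y_S$ with $|t|\le e^{\lambda\kappa}$. Hence $|\nabla\Gamma|^2\le4\lambda\kappa e^{2\lambda\kappa}N^2/L$.

A centered $c$-Lipschitz function $\Gamma$ of a standard Gaussian vector satisfies $\mathbb E\,e^\Gamma\le e^{c^2/2}$ [13, Theorem 5.5]. The logarithm of the displayed expectation is therefore at most

$$
2(1+\lambda\kappa)e^{2\lambda\kappa}N^2/L\le2e^{3\lambda\kappa}N^2/L .
$$

**Step 3: Bound the linear part.** For fixed $A$,

$$
\log\mathbb E\exp\Big(\lambda\sum_{\mathcal P}\ell_S\Big)\le\sum_Sp_S(e^{\lambda\ell_S}-1)\le\lambda e^{\lambda\kappa}\sum_Sp_S\ell_S .
$$

In each of Steps 2 and 3, subtract the bound from the exponent and apply (6). Adding the two results and dividing by $\lambda$ proves the lemma. ∎

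### A.3 Proof of Theorem 1

We first prove (1) on average over a finitely supported prior for $u$. Step 7 removes the prior. Set

$$
\kappa=\frac4{b^2},\quad\lambda=\frac{\log(e\Lambda)}b,\quad\Theta=e^{\lambda\kappa}=(e\Lambda)^{4/b^3},\quad L=\Theta^4N,\quad I=\lceil K\Theta^2\rceil,\quad\eta=\frac1I.
$$

Since $b\le1/20$, we have $\Theta\ge100\Lambda b^{-8}$. We use this to absorb lower-order terms.

The pilot consists of independent pools $\Omega_1,\dots,\Omega_{3I+1}$ of rate $L$. Its expected size is at most $7K\Theta^6N\le K\Theta^7m$, as required. Call $S$ *light* if $Lq_0(S)<1$. Every other coalition lies in $\Omega_1$.

We use the following elementary fact several times. For a fixed scalar or vector function $t$, inverse-probability weighting on a pool of rate $L$ estimates $\sum_Sq_0(S)t(S)$ without bias, with variance at most

$$
L^{-1}\sum_Sq_0(S)|t(S)|^2.\tag{7}
$$

**Step 1: Find a time at which the posterior is stable.** This is a pigeonhole argument of the kind used for pinning lemmas [14]. Let $\mathcal F_i$ be generated by the first $i$ pilot pools and their utilities. Let $g_i=\mathbb E[u\mid\mathcal F_i]$ and $g_i^{(2)}=\mathbb E[u^2\mid\mathcal F_i]$.

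Each of these martingales has total expected squared increment at most $1/4$. So some deterministic $j\in\{1,4,\dots,3I-2\}$ satisfies

$$
\mathbb E\|g_{j+3}-g_j\|^2+\mathbb E\|g^{(2)}_{j+3}-g^{(2)}_j\|^2\le\eta.\tag{8}
$$

Let $s(S)^2=\operatorname{Var}(u(S)\mid\mathcal F_j)$ and $\bar s=\langle s,1\rangle$. Choose the state

$$
g=g_j,\qquad r=b+s/\bar s,
$$

with $r\equiv1+b$ if $\bar s=0$. Then $\langle r,1\rangle=1+b$ and $s/r\le\bar s\le1$. Since $\mathbb E[\Phi\mid\mathcal F_j]=\langle s^2/r,1\rangle$, the Cauchy–Schwarz inequality gives

$$
\frac{\bar s^2}{1+b}\le\mathbb E[\Phi\mid\mathcal F_j]\le\bar s^2.\tag{9}
$$

The rule returns $\hat h=g$ and $\hat q=q_0r/(1+b)$, so that $V=(1+b)\Phi$. It remains to bound $\mathbb E\,\bar s^2$.

**Step 2: Decompose the response.** Apply Lemma 1 conditionally on $(u,\mathcal F_j)$. This is allowed because $g=u$ off the light coalitions.

We couple that experiment with the pilot. Obtain the competitor's pool $\mathcal P$ by independently thinning $\Omega_{j+2}$. Write $\xi_S=1\{U_S\le w_S\}$ with independent uniform variables $U_S$. Let $\mathcal A$ be generated by $\theta$, the seed, the $U_S$ and the thinning variables. It is independent of $u$ and the pilot.

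Let $Q$ be the set that the competitor evaluates. Put $B_S=1\{S\in\mathcal P\}$ and $\iota_S=1\{S\in Q\}$. Set $X_S=\varnothing$ if $B_S=0$, and $X_S=\xi_S$ otherwise.

Write $\mathbb E_*$ for expectation given $(u,\mathcal F_j,\theta)$. Under $\mathbb E_*$, the $X_S$ and the seed are independent and determine $F$. Therefore

$$
\Delta_S=p_S\big(\mathbb E_*[F\mid X_S=1]-\mathbb E_*[F\mid X_S=\varnothing]\big)-p_S\big(\mathbb E_*[F\mid X_S=0]-\mathbb E_*[F\mid X_S=\varnothing]\big)
$$

for light $S$. Only light coalitions contribute to $G$. We obtain a corresponding decomposition $\mathbb E\,G=G_1-G_0$.

**Step 3: Bound $G_1$.** The first bracket can be estimated from the pilot, so it is almost uncorrelated with the residual.

Let $\nabla_SF$ be the change in $F$ when $X_S$ is switched from $\varnothing$ to $1$. For light $S$, define

$$
\Psi(S)=Nc_S\,e_S\cdot\mathbb E_*[\nabla_SF\mid\Omega_{j+2}],
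$$

and let $\Psi=0$ elsewhere. Then $G_1=\mathbb E\langle a,\Psi\rangle$. Given $\mathcal F_j$ and $\theta$, the function $\Psi$ involves $u$ only through its values on $\Omega_{j+2}$. Hence it is determined by $(\mathcal F_{j+2},\theta)$, and

$$
G_1=\mathbb E\Big\langle\frac{g_j-g_{j+2}}r,\Psi\Big\rangle\le\sqrt{\eta/b}\;\sqrt{\mathbb E\langle\Psi^2/r,1\rangle}.\tag{10}
$$

To bound the last factor, let $S$ be light, let $\pi_S=Lq_0(S)$, and let $\phi(X_S)$ have mean zero. Since $S\notin\Omega_{j+2}$ forces $X_S=\varnothing$,

$$
\mathbb E_*\big[\mathbb E_*(\phi\mid\Omega_{j+2})^2\big]=\phi(\varnothing)^2\,\frac{1-\pi_S}{\pi_S},\qquad\mathbb E_*\phi^2\ge\phi(\varnothing)^2\,\frac{1-p_S}{p_S}.
$$

Conditioning on $\Omega_{j+2}$ thus multiplies the second moment by at most $p_S/\pi_S\le1/2$. For the seed and for coalitions that are not light, the factor is zero. The Cauchy–Schwarz inequality also gives

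$$
|\phi(1)-\phi(\varnothing)|^2\le\Big(\frac1{p_Sw_S}+\frac1{1-p_S}\Big)\mathbb E_*\phi^2\le\frac{2}{p_Sw_S}\,\mathbb E_*\phi^2 .
$$

Let $F=\sum_AF_A$ be the Hoeffding decomposition over subsets $A$ of the independent coordinates. The components of $\nabla_SF$ are the $\nabla_SF_A$ with $A\ni S$. Conditioning on $\Omega_{j+2}$ acts separately on each coordinate and preserves their orthogonality. Hence

$$
\mathbb E_*\Psi(S)^2\le\frac{2N^2}{p_Sw_S}\sum_{A\ni S}2^{1-|A|}\,\mathbb E_*|F_A|^2 .
$$

Now use $p_S=Nq_0(S)$, $r(S)w_S\ge\delta/2$ and $|A|2^{1-|A|}\le1$. With Lemma 1, these give

$$
\mathbb E_*\langle\Psi^2/r,1\rangle\le\frac{4N}\delta\operatorname{Var}_*F\le\frac{4\Lambda\sigma^2}{\delta}.
$$

Substituting into (10),

$$
2G_1\le b\,\mathbb E\sigma^2+\frac{4\Lambda\eta}{b^2\delta}\le b\,\mathbb E\sigma^2+b.\tag{11}
$$

**Step 4: Reduce $G_0$ to the prediction of a pool sum.** For light $S$, define

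$$
x_S=\frac{c_Se_S}{r(S)(1-p_S)},\qquad z_S=\{g(S)-u(S)\}x_S,
$$

and set both to zero elsewhere. Then $|z_S|^2\le|x_S|^2\le\kappa$.

The term of $\Delta_S$ that contributes to $G_0$ is

$$
p_S\big(\mathbb E_*[F\mid X_S=0]-\mathbb E_*[F\mid X_S=\varnothing]\big)=\mathbb E_*\Big[F\Big(\frac{B_S-p_S}{1-p_S}+B_S\frac{w_S-\xi_S}{1-w_S}\Big)\Big].
$$

The variable $(B_S-\iota_S)F$ does not depend on $\xi_S$. We may therefore replace the last $B_S$ by $\iota_S$. This gives $G_0=\mathbb E[F\cdot(T+T')]$, where

$$
T=\sum_S(B_S-p_S)z_S,\qquad T'=\sum_{S\in Q}a(S)c_Se_S\frac{w_S-\xi_S}{1-w_S}.
$$

Under $\mathbb E_*$, the summands of $T'$ are martingale differences in the order of evaluation. By (5), $\mathbb E|T'|^2\le3\delta m/b^3\le b^2m$. Hence

$$
-2\,\mathbb E[F\cdot T']=-2\,\mathbb E[(F-\bar\tau)\cdot T']\le b\,\mathbb E\sigma^2+b .
$$

Let $\mathcal G$ be generated by $\mathcal F_{j+1}$, $\theta$, the seed, the $U_S$, the pool $\mathcal P$, the set $Q$, and the values of $u$ on $Q$. It determines $F$.

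Let $\tilde\tau$ be the inverse-probability-weighted estimate of $\bar\tau$ from $\Omega_{j+1}$. It is $\mathcal G$-measurable. Under $\mathbb E_*$, it is independent of $(F,T)$ and unbiased, and by (7) its variance is at most $1/L$. Since $\mathbb E_*T=0$,

$$
-2\,\mathbb E[F\cdot T]=-2\,\mathbb E\big[(F-\tilde\tau)\cdot\mathbb E(T\mid\mathcal G)\big]\le\mathbb E\sigma^2+\frac mL+\frac1m\mathbb E|\mathbb E(T\mid\mathcal G)|^2 .
$$

Together these bounds give

$$
-2G_0\le(1+b)\,\mathbb E\sigma^2+2b+\frac1m\mathbb E|\mathbb E(T\mid\mathcal G)|^2.\tag{12}
$$

**Step 5: Show that the evaluations reveal little beyond their own terms.** We claim that

$$
\mathbb E|\mathbb E(T\mid\mathcal G)|^2\le m\big(\mathbb E\,\bar s^2+8b\big).\tag{13}
$$

*(i) Remove the centering.* Let $\mu=\sum_Sp_Sz_S$, so that $\sum_{\mathcal P}z_S=T+\mu$. Estimating $\mu$ from $\Omega_{j+1}$ shows, by (7), that $\mathbb E\operatorname{Var}(\mu\mid\mathcal G)\le\kappa N/\Theta^4$. Also, $\mathbb E|T|^2\le\mathbb E\sum_{\mathcal P}|z_S|^2\le\kappa N$. By Minkowski's inequality,

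$$
\mathbb E\operatorname{Var}\Big(\sum_{\mathcal P}z_S\Bigm|\mathcal G\Big)\le\mathbb E\operatorname{Var}(T\mid\mathcal G)+\frac{3\kappa N}{\Theta^2}.
$$

The last term is at most $bm$. Since $\mathbb E|\mathbb E(T\mid\mathcal G)|^2=\mathbb E|T|^2-\mathbb E\operatorname{Var}(T\mid\mathcal G)$, we obtain

$$
\mathbb E|\mathbb E(T\mid\mathcal G)|^2\le\mathbb E\sum_{\mathcal P}|\mathbb E(z_S\mid\mathcal G)|^2+\mathbb E\,\Xi+bm,\tag{14}
$$

where

$$
\Xi=\sum_{\mathcal P}\operatorname{Var}(z_S\mid\mathcal G)-\operatorname{Var}\Big(\sum_{\mathcal P}z_S\Bigm|\mathcal G\Big).
$$

*(ii) Bound the individual terms.* For light $S$, let $\mathcal G_S$ be generated by $\mathcal F_{j+1}$, $\theta$, the seed, all the $U_{S'}$, the set $\mathcal P\setminus\{S\}$, and the utilities on that set. Then $B_S$ is independent of $(u,\mathcal G_S)$.

The decision to evaluate $S$ is made before its value is seen. So $\iota_S$ is $B_S$ times a $\mathcal G_S$-measurable indicator. Also, $\mathcal F_j\subseteq\mathcal G_S\subseteq\mathcal F_{j+3}\vee\mathcal A$. The conditional moments of $u(S)$ therefore move no more, in mean square, from $\mathcal F_j$ to $\mathcal G_S$ than from $\mathcal F_j$ to $\mathcal F_{j+3}$.

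On the event $S\in\mathcal P\setminus Q$, all the information in $\mathcal G$ is determined by $\mathcal G_S$. Jensen's inequality and (8) give

$$
\mathbb E\sum_{\mathcal P\setminus Q}|\mathbb E(z_S\mid\mathcal G)|^2\le\sum_{S\text{ light}}p_S\,\mathbb E|\mathbb E(z_S\mid\mathcal G_S)|^2\le\kappa N\eta\le bm .
$$

For the evaluated coalitions, use the following identity, with all functions taken at $S$:

$$
\mathbb E[(g-u)^2\mid\mathcal G_S]-s^2=\big(\mathbb E[u^2\mid\mathcal G_S]-g_j^{(2)}\big)-2g\big(\mathbb E[u\mid\mathcal G_S]-g\big).
$$

By (8) and the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_Q|z_S|^2\le\mathbb E\sum_Q|x_S|^2s(S)^2+3\kappa N\sqrt\eta\le m\big(\mathbb E\,\bar s^2+2b\big).
$$

The last step uses $|x_S|s(S)\le\bar s/(1-\Theta^{-4})$.

*(iii) Bound the cancellation $\Xi$.* Fix $\mathcal F_{j+1}$, $\theta$, the seed, the $U_S$ and $\mathcal P$. The run is then a deterministic decision tree that queries $u$. The posterior given $\mathcal G$ is therefore the posterior given $\mathcal F_{j+1}$, conditioned on the observed values on $Q$. It depends on the pool only through $Q$.

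For a fixed set $A$, write the posterior covariance of $u$, given $\mathcal F_{j+1}$ and $u|_A$, as

$$
\operatorname{Cov}(u(S),u(S'))=\sum_i\nu_i\chi_i(S)\chi_i(S'),
$$

where the $\chi_i$ are orthonormal in $L^2(q_0)$. Define

$$
y^A_S=\big(\sqrt{\nu_i}\,\chi_i(S)x_S\big)_{i:\,\nu_i\le2/L},\qquad\ell^A_S=|x_S|^2\sum_{i:\,\nu_i>2/L}\nu_i\chi_i(S)^2 .
$$

The sum $|y^A_S|^2+\ell^A_S$ is the posterior variance of $z_S$. It is at most $\kappa$, and it vanishes if $S\in A$ or $S$ is not light. Bessel's inequality gives the third condition of Lemma 2. Dropping the large eigenvalues from the variance of the sum shows that

$$
\Xi\le\sum_{\mathcal P}\big(|y^Q_S|^2+\ell^Q_S\big)-\Big|\sum_{\mathcal P}y^Q_S\Big|^2 .
$$

We next show that the large eigenvalues have little mass when $A=Q$. Start from the predictor $\mathbb E(u\mid\mathcal G)$. For each $\nu_i>2/L$, estimate the coefficient $\langle\chi_i,u-\mathbb E(u\mid\mathcal G)\rangle$ from the independent pool $\Omega_{j+3}$, and add that multiple of $\chi_i$.

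By (7), each such correction lowers the conditional squared error by at least $\nu_i-1/L\ge\nu_i/2$. The initial expected error is at most $\mathbb E\|u-g_j\|^2$, and the final one is at least $\mathbb E\|u-g_{j+3}\|^2$. By (8),

$$
\mathbb E\sum_{\nu_i>2/L}\nu_i\le2\eta,\qquad\text{so}\qquad\mathbb E\sum_Sp_S\ell^Q_S\le2\kappa N\eta .
$$

Apply Lemma 2 conditionally on $(u,\mathcal F_{j+1},\theta)$, which is independent of $\mathcal P$. It gives

$$
\mathbb E\,\Xi\le2bm+\frac{2N}{\lambda\Theta}+2\Theta\kappa N\eta\le4bm .
$$

Substituting (ii) and (iii) into (14) proves (13).

**Step 6: Combine the bounds.** Lemma 1 and (11)–(13) give

$$
(2-b)\,\mathbb E\Phi\le(1+3b)\,\mathbb E\sigma^2+\mathbb E\,\bar s^2+11b+\beta .
$$

By (9), the left side is at least $2\,\mathbb E\bar s^2-3b$. Also, $\mathbb E\sigma^2\le(1+b)\,\mathbb ER_K+b$. Hence

$$
\mathbb E\,\bar s^2\le(1+5b)\,\mathbb ER_K+16b+\beta,
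$$

and

$$
\mathbb E\,V\le(1+b)\,\mathbb E\bar s^2\le(1+7b)\,\mathbb ER_K+17b+2\beta .
$$

Since $b=\varepsilon/20$ and $\beta=576K^2b^{-12}d/m$, this is (1) averaged over the prior.

**Step 7: Remove the prior.** Consider rules that map each pilot outcome into the compact convex set

$$
\{(h,r):h\in\mathcal U,\ r\ge b,\ \langle r,1\rangle=1+b\}.
$$

The set of such rules is compact in the product topology. A fixed game has finitely many pilot outcomes, and $(u-h)^2/r$ is jointly convex in $(h,r)$. The risk at that game is therefore continuous and convex in the rule.

For any finite set of games, the minimax theorem and Step 6 give one rule that satisfies (1) on all of them. The finite intersection property then gives one rule that satisfies (1) on all of $\mathcal U$. ∎

### A.4 Proof of Theorem 2

The updates preserve $b\le r\le b+2\Lambda$. They also preserve $g=u$ on $\{Nq_0\ge1\}$, so Lemma 1 applies in every round. Condition on the current state.

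Consider the ordinary run on $(\mathcal P,v)$ with the first seed. Let $F$ be its output and $\iota_S$ the indicator that it evaluates $S$. Let $T=\sum_S\iota_S\varphi_S$, and let $T_{<S}$ be the part of this sum accumulated before $S$ is evaluated.

**Step 1: Find a descent direction.** Fix $S$ with $Nq_0(S)<1$, and condition on $\theta$. The modified run for $S$ depends neither on $\xi_S$ nor on whether $S\in\mathcal P$. When $S\in\mathcal P$, it agrees with the ordinary run until $S$ is evaluated. It agrees throughout if also $\xi_S=1$. Therefore

$$
p_S\,\mathbb E[\iota^S(F^S-F')]=\mathbb E[\iota_S(F-f)\mid\xi_S=1]=\Delta_S+\mathbb E[\iota_S(F-f)\mid\xi_S=0].
$$

The second equality holds because $(1-\iota_S)(F-f)$ does not depend on $\xi_S$. Similarly,

$$
p_S\,a(S)c_S\,e_S\cdot\mathbb E[\iota^ST^S]=\mathbb E[\iota_S\,\varphi_S\cdot T_{<S}].
$$

Sum over $S$, average over $\theta$, and use $2\sum_S\iota_S\varphi_S\cdot T_{<S}=|T|^2-\sum_S\iota_S|\varphi_S|^2$. This gives

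$$
2\,\mathbb E\langle a,D\rangle=2G+\mathbb E\Big[2(F-f)\cdot T+\frac{|T|^2}m\Big]-\frac1m\mathbb E\sum_S\iota_S|\varphi_S|^2 .
$$

Completing the square shows that the middle term is at least $-m\,\mathbb E|F-f|^2\ge-\sigma^2$. By (5), $1/(1-w_S)\le1+b$, so

$$
\frac1m\mathbb E\sum_S\iota_S|\varphi_S|^2\le\mathbb E\langle a^2,\tilde r\rangle.\tag{15}
$$

Lemma 1 now yields

$$
2\,\mathbb E\langle a,D\rangle+\mathbb E\langle a^2,\tilde r\rangle\ge(2-b)\Phi-(1+b)\sigma^2-\beta.\tag{16}
$$

**Step 2: Bound its second moment.** The same comparison of runs gives

$$
\mathbb E\|D\|^2\le2N\,\mathbb E\sum_S\iota_S\frac{\xi_S}{w_S}|F-F'|^2+\frac{2N}{m^2}\mathbb E\sum_S\iota_S|T_{<S}|^2 .
$$

For the first term, use $\sum_S\iota_S\le m$, $w_S\ge\delta/(6\Lambda)$ and $m\,\mathbb E|F-F'|^2\le2\sigma^2$. For the second, use $|T_{<S}|^2\le m\sum_{S'}\iota_{S'}|\varphi_{S'}|^2$, together with (15), $\tilde r\le2\Lambda$ and $\|a\|^2\le\Phi/b$. Since $\Lambda\le N$,

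$$
\mathbb E\|D\|^2\le\frac{24N^2\sigma^2}\delta+\frac{4N^2\Phi}b.\tag{17}
$$

**Step 3: Analyze one update.** Clipping can only reduce $|g-u|$. Apply the identity

$$
\frac{x^2}{r'}=2ax-a^2r'+\frac{(x-ar')^2}{r'}
$$

with $x=g-u-\alpha D$ and $r'=r+\alpha(b+\tilde r-r)$. The new value $\Phi'$ satisfies

$$
\Phi'\le\Phi+\alpha\big\{\Phi-2\langle a,D\rangle-\langle a^2,\tilde r\rangle\big\}+\frac{\alpha^2}b\|D+a(b+\tilde r-r)\|^2 .
$$

By (17) and $|b+\tilde r-r|\le2\Lambda$, the last term has expectation at most

$$
\alpha^2N^2\Big(\frac{48\sigma^2}{b\delta}+\frac{16\Phi}{b^2}\Big)\le\alpha b(\sigma^2+\Phi).
$$

Combining this with (16) and the definition of $\sigma^2$,

$$
\mathbb E\Phi'\le\{1-\alpha(1-4b)\}\Phi+\alpha\{(1+4b)R_K(u)+\beta\}.
$$

Initially $\Phi\le1$. After $J$ rounds,

$$
\mathbb E\Phi\le\frac1{2m}+\frac{(1+4b)R_K(u)+\beta}{1-4b}.\tag{18}
$$

**Step 4: Normalize the sampling law.** In each round, $\langle\tilde r,1\rangle$ lies in $[0,2\Lambda]$. Its conditional mean is at most $1+b$, because the competitor makes at most $m$ evaluations.

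Unrolling the update gives $\langle r,1\rangle\le1+2b+Y$. Here $Y$ is a sum of martingale differences with weights $\alpha(1-\alpha)^i$, so $\mathbb EY^2\le\alpha\Lambda^2$. Since $V=\langle r,1\rangle\Phi$ and $\Phi\le1/b$,

$$
\mathbb E\,V\le(1+2b)\,\mathbb E\Phi+\frac{\Lambda\sqrt\alpha}b\le(1+2b)\,\mathbb E\Phi+\frac1m .
$$

Finally, $(1+2b)(1+4b)/(1-4b)\le1+\varepsilon$, so (18) proves the bound. The pilot consists of $2J$ independent pools of rate $N$, which gives the stated size. ∎

### A.5 Proofs of the other results

**Proof of Proposition 1.** We have $1-e^{-Nq_0(S)}\le p_S$. The pool members can therefore be given random multiplicities, possibly zero, so that the multiplicities of all coalitions are independent and $\mathrm{Poisson}(Nq_0(S))$. Listed in random order, they form a $\mathrm{Poisson}(N)$ number of independent draws from $q_0$.

In the second case, use the first $N_0$ draws. In the first case, accept a proposal $S$ with probability $q_t(S)/\{\Lambda_0q_0(S)\}$. Each proposal is accepted with probability $1/\Lambda_0$, whatever the past, and an accepted proposal has law $q_t$.

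The Poisson Chernoff bound shows that, in either case, the list runs out with probability at most $(2/e)^m$. On that event return zero, which has squared error at most $W^2$. ∎

**Proof of Corollary 1.** For any pilot rule, the Cauchy–Schwarz inequality gives

$$
\mathbb E[V\mid\text{pilot},\hat q,\hat h]\ge\sum_S\frac{|\rho(S)|^2s(S)^2}{\hat q(S)}\ge\Big(\sum_S|\rho(S)|s(S)\Big)^2.\tag{19}
$$

Now average (1) over the prior. ∎

**Proof of Corollary 2.** (a) Take a $14\sqrt\varepsilon$-separated subset of $\mathcal H$ of size $P$. Round each member $h$ down to a grid of mesh $\gamma=\sqrt{\varepsilon/K}$, and call the result $\tilde h$. By (2), $R_{2K}(\tilde h)\le3\varepsilon$.

Apply Theorem 1 with $2K$ in place of $K$, and let $m_0$ be its bound on the expected pilot size. If $C'$ is large enough, then $\mathbb E\,V\le9\varepsilon$ on each $\tilde h$. By Cauchy–Schwarz, $V\ge\|\hat h-\tilde h\|_1^2$.

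Markov's inequality shows that, with probability at least $1/2$, both $\|\hat h-h\|_1\le7\sqrt\varepsilon$ and the pilot has size at most $4m_0$. So some fixed pilot of size at most $4m_0$ succeeds for at least $P/2$ of the functions. By separation, their rounded values on that pilot are distinct. Thus $P/2\le(1+1/\gamma)^{4m_0}$, which proves (a).

(b) A maximal $\varepsilon/8$-separated subset of $\mathcal H$ is an $\varepsilon/8$-cover, and its size is at most $P=P(\mathcal H,\varepsilon/8)$. Restricting to it increases $\inf_h\|v-h\|^2$ by at most $\varepsilon/4$.

Choose $\hat h$ from the cover by least squares on $m_0=\lfloor\varepsilon m/4\rfloor$ draws. By Hoeffding's maximal inequality, the expected excess risk is at most $\sqrt{2\log(2P)/m_0}$. This is at most $\varepsilon/4$ when $C'$ is large enough. AIPW on the remaining draws satisfies

$$
m\,\mathrm{MSE}(v)\le\frac{\mathbb E\|v-\hat h\|^2}{1-\varepsilon/4}\le\mathbb E\|v-\hat h\|^2+\frac\varepsilon3,
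$$

which gives (2). ∎

**Proof of Proposition 2.** Here $e_S$ has coordinates $\pm1/\sqrt n$ according to membership in $S$. Thus $e_{S^c}=-e_S$, and $\tau$ vanishes on even games.

(a) Give each complement pair an independent fair value in $\{0,1\}$. The posterior standard deviation is $1/2$ on every pair that the pilot misses. These pairs have expected mass at least $1/2$. By (19) and Jensen's inequality, the average of $\mathbb E\,V$ is at least $1/16$.

(b) A pool of rate $2^n$ contains every coalition. Average $e_S\{v(S)-v(S^c)\}/2$ over $m/2$ independent uniform coalitions. This is unbiased, and $m\,\mathrm{MSE}(v)$ is at most twice the squared norm of the odd part of $v$. For even $u$, that is at most $2\|v-u\|^2$.

(c) For even $u$, Bessel's inequality gives $|\tau(v)|^2=|\tau(v-u)|^2\le\|v-u\|^2/n$. Both claims follow. ∎
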